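\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Proof of Equilibrium Existence in Two-defender Security Games with Subset-Closed Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Equilibrium Existence with Subset-Closed Schedules}
\institute{}
\maketitle

\begin{abstract}
Security games with several defenders describe agencies that guard the same targets but disagree about which matter most. Song, Ling and Fang studied such games with schedules. In their model coverage is additive, each defender ranks the targets strictly and independently of coverage, and ties after a deviation are broken against the deviator. Their main theorem states that if every subset of a schedule is a schedule, then a two-defender game has an equilibrium of a standard form, which their algorithm finds. We give a two-paragraph proof. The defenders remove the targets one at a time in an auction, and a single chain of inequalities shows that the last target supports an equilibrium. In the same model and under the same assumption on schedules, a fractional version of the removal process gives an equilibrium for any number of defenders. It runs in polynomial time when the schedules are rational and listed explicitly, and does not need the monotonicity assumption previously used beyond two defenders.
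\end{abstract}

\section{Introduction}
In a Stackelberg Security Game, a defender commits to an allocation of resources, and an attacker who observes it picks a target \cite{tambe}. Applications often add two complications. Resources follow \textit{schedules}, such as patrol routes, which protect several targets together. They may also belong to \textit{multiple defenders} with conflicting priorities.

Song, Ling and Fang \cite{slf} combined these features in a model with additive coverage and coverage independent preferences. They showed that equilibrium can fail to exist if schedules must be carried out in full. Their main result \cite[Theorem~1]{slf} restores existence for two defenders under the \textit{subset-of-a-schedule-is-also-a-schedule} (SSAS) assumption, and shows that their polynomial time algorithm always succeeds.

We give a simpler proof of this theorem at full strength. The original proof studies, for each defender, the set of targets at which that defender can be deterred from deviating, and derives a contradiction if the two sets are disjoint. We instead produce the attacked target directly, as the last one left in an auction. The resulting equilibrium is automatically efficient. We then give an extension, on which the short proof does not depend: under SSAS, an equilibrium exists for any number of defenders, and can be computed in polynomial time from explicit rational schedules.

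\section{Background and Related Work}
The closest work is \cite{slf}, whose appendix contains the only earlier proof of the theorem that we know. That proof writes the set of standard equilibria at a target as a product of two partial sets, and characterizes when each is non-empty. It shows that non-emptiness holds at some target and propagates along preference orders. It then compares extremal elements of two sets of targets and of their complements. We keep the form of the equilibrium and the sufficiency half of the characterization, which we prove afresh. One auction replaces the remaining steps.

Our bids also come from \cite{slf}. For a separate result on Monotone Schedules \cite[Theorem~2]{slf}, the authors compute the same numbers and select a target minimizing their maximum over defenders, with a further argument for ties. The last target of our auction is such a minimizer. What we add is that it solves the two-defender game without monotonicity, and that the auction needs no treatment of ties.

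Earlier multi-defender models are due to Lou and Vorobeychik \cite{lou} and Gan et al.\ \cite{gan18,gan22}, while SSAS comes from the single-defender literature \cite{korzhyk}. In games without schedules, Gan et al.\ \cite{gan18} and Mutzari et al.\ \cite{mutzari} let defenders raise targets to a common level in order of priority. Our extension aims at the same kind of profile.

Removing least preferred alternatives until one survives is the idea of voting by veto \cite{mueller}. Giving the next item to whoever is currently best off is a standard greedy rule for dividing chores nearly equitably \cite{freeman}. Our fractional process resembles veto by consumption \cite{ianovski} and simultaneous eating \cite{bm}. We borrow these ideas, but use no theorem from any of these papers.

\section{Nash-Stackelberg Equilibrium under Schedules}
\label{sec:model}
We recall the model of \cite{slf}. There are $n$ defenders and a set $[T]$ of targets. Defender $i$ chooses a \textit{coverage} $v^i$ from a set $V^i\subset\mathbb{R}_+^T$. The attacker picks a target at which $v^{total}=\sum_i v^i$ is smallest. Each defender has a strict total order on targets, where $j\succ_i t$ means that $i$ would rather see $j$ attacked than $t$. We write
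\[
U_i(t)=\{j\in[T] : j\succ_i t\},\qquad L_i(t)=\{j\in[T] : j\preceq_i t\}.
\]

\begin{definition}[Nash-Stackelberg Equilibrium (NSE)]
Consider a profile $(v^1,\dots,v^n,t)$. A deviation of defender $i$ to $u\in V^i$ is \emph{profitable} if, among the least covered targets after the deviation, the one that $i$ ranks lowest lies in $U_i(t)$. The profile is an NSE if $t$ minimizes $v^{total}$ and no defender has a profitable deviation.
\end{definition}
These two requirements are called AIC and $i$-IC in \cite{slf}. By definition, a deviation is unprofitable if it leaves some target of $L_i(t)$ with no more total coverage than every target of $U_i(t)$.

\begin{assumption}[SSAS]
Each defender $i$ has a finite non-empty list of schedules $s^i_z\in\mathbb{R}_+^T$, and $V^i$ consists of all $v\in\mathbb{R}_+^T$ such that $v\le\sum_z x_z s^i_z$ coordinatewise for some probability vector $x$.
\end{assumption}
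Thus $V^i$ is a polytope, and lowering coverage never leaves it. The \textit{maximin coverage} of a set $A\subseteq[T]$ by defender $i$ is
\[
M^i(A)=\max_{v\in V^i}\ \min_{j\in A}v(j),\qquad M^i(\emptyset)=+\infty .
\]
It is computed by one linear program. Enlarging $A$ cannot increase it.

\section{Analysis and Algorithms}

\subsection{Existence and Computation for Two Defenders}
Let $n=2$. Algorithm~1 of \cite{slf} scans the targets for some $t$ that passes the test
\begin{equation}
M^1(U_2(t))\ge M^2(L_2(t))\quad\text{and}\quad M^2(U_1(t))\ge M^1(L_1(t)),
\label{eq:test}
\end{equation}
and returns $(v^1,v^2,t)$, where
\begin{equation}
v^1(j)=\begin{cases}M^1(U_2(t))& j\in U_2(t),\\ 0& j\in L_2(t),\end{cases}
\qquad
v^2(j)=\begin{cases}M^2(U_1(t))& j\in U_1(t),\\ 0& j\in L_1(t).\end{cases}
\label{eq:profile}
\end{equation}
A coverage is \textit{$t$-standard} if, as here, it is constant on the targets that the other defender prefers to $t$ and zero elsewhere. The following is the main theorem of \cite{slf}.

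\begin{theorem}
\label{thm:main}
Let $n=2$ and assume SSAS. Some target $t$ satisfies \eqref{eq:test}, and for every such $t$ the profile \eqref{eq:profile} is an NSE. Hence an NSE with $t$-standard coverages exists, and the algorithm returns one after at most $4T$ linear programs.
\end{theorem}

\begin{proof}
\textit{Some target passes.} Remove the targets one per round, as follows. Each defender $i$ names its least preferred remaining target $w_i$ and bids $M^i(L_i(w_i))$. The higher bidder removes the target it named, with ties broken arbitrarily. Let $t$ be the target removed last. By symmetry it suffices to prove the first inequality of \eqref{eq:test}, which is trivial if $U_2(t)$ is empty. Otherwise, let $j$ be defender $1$'s most preferred target in $U_2(t)$, and consider the round in which $j$ is removed. Since $t$ is still present, $w_2\preceq_2 t\prec_2 j$. So it is defender $1$ who names $j$ and wins the round, and
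\[
M^1(U_2(t))\ \ge\ M^1(L_1(j))\ \ge\ M^2(L_2(w_2))\ \ge\ M^2(L_2(t)).
\]
The middle inequality compares the bids. The outer ones hold because $U_2(t)\subseteq L_1(j)$ and $L_2(w_2)\subseteq L_2(t)$.

\textit{Every passing target gives an NSE.} The coverages \eqref{eq:profile} are attainable by SSAS. Both vanish at $t$, so $t$ is least covered. Suppose defender $2$ deviates to $u\in V^2$. By the definition of $M^2$, some $k\in L_2(t)$ has $u(k)\le M^2(L_2(t))$, and $u(k)$ is its total coverage because $v^1(k)=0$. Every target in $U_2(t)$ still receives $M^1(U_2(t))\ge M^2(L_2(t))$ from defender $1$. So the deviation is unprofitable. The argument for defender $1$ is symmetric. \hfill$\blacksquare$
\end{proof}

\begin{example}
Take the game of \cite[Example~1]{slf} with $\epsilon=0$, under SSAS. The targets $11,12,21,22$ form a $2\times2$ grid. A schedule gives unit coverage to a row for defender $1$, and to a column for defender $2$. The preferences are $22\succ_1 11\succ_1 12\succ_1 21$ and the reverse for defender $2$. One run of the auction is:
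\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{c|cc|cc|c}
Round & $w_1$ & Bid & $w_2$ & Bid & Removed\\ \hline
1 & 21 & $1$ & 22 & $1$ & 22\\
2 & 21 & $1$ & 11 & $1/2$ & 21\\
3 & 12 & $1/2$ & 11 & $1/2$ & 12\\
4 & 11 & $1/2$ & 11 & $1/2$ & 11
\end{tabular}
\end{center}
Thus $t=11$, and \eqref{eq:profile} gives $v^1=(0,\frac12,\frac12,0)$ and $v^2=(0,0,0,1)$, the NSE reported in \cite{slf}.
\end{example}

\subsection{Efficiency of the Equilibrium}
Following \cite{slf}, a two-defender NSE is \textit{efficient} if no target is preferred by both defenders to the attacked one. An arbitrary target passing \eqref{eq:test} may be inefficient, but the one chosen by the auction never is.

\begin{corollary}
For $n=2$ under SSAS, the NSE \eqref{eq:profile} at the last target $t$ of the auction is efficient.
\end{corollary}
\begin{proof}
Each $j\ne t$ was named by some defender $i$ while $t$ was present, so $j\prec_i t$. \hfill$\blacksquare$
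\end{proof}

\subsection{Extending to Any Number of Defenders}
For general $n$, the existence result of \cite[Theorem~2]{slf} assumes both SSAS and \textit{Monotone Schedules}, meaning that $j\succ_i k$ implies $s^i_z(j)\le s^i_z(k)$ for every schedule. The second assumption can be dropped if defenders share the work of removing a target. The proofs for this subsection are in the appendix.

\begin{definition}[State]
A state consists of a non-empty set $R\subseteq[T]$ of remaining targets, a level $h\ge0$ and coverages $v^i\in V^i$ with the following properties, where $w_i$ is defender $i$'s least preferred target in $R$.
\begin{enumerate}
\item[(a)] $v^{total}(j)\le h$ for all $j$, with equality for $j\notin R$.
\item[(b)] For each $i$, the coverage $v^i$ vanishes on $U_i(w_i)$.
\item[(c)] For each $i$ and $u\in V^i$, some $k\in L_i(w_i)$ has $u(k)\le v^i(k)$.
\end{enumerate}
\end{definition}
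In words, the removed targets are filled to level $h$. Each defender covers only targets it ranks no higher than $w_i$, and cannot raise its coverage on all of those at once.

\begin{lemma}
\label{lem:final}
If a state has $R=\{t\}$, then $(v^1,\dots,v^n,t)$ is an NSE.
\end{lemma}

\begin{lemma}
\label{lem:step}
Under SSAS, any state with $|R|\ge2$ yields a state with one fewer remaining target.
\end{lemma}
The idea is to scale down the level and all coverages together. Each defender spends what this frees on $w_i$, until a remaining target reaches the level.

\begin{theorem}
\label{thm:many}
In the model of Section~\ref{sec:model} under SSAS, an NSE exists for every number of defenders. If the schedules are rational and listed explicitly, one can be computed in time polynomial in the input length.
\end{theorem}

\section{Conclusion}
We proved the two-defender existence theorem of Song, Ling and Fang by running an auction and inspecting one round for each defender. A fractional removal process shows that, in their model, SSAS suffices for any number of defenders. We have not treated coverage dependent payoffs or non-additive coverage.

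\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:final}}
\begin{proof}
Here $w_i=t$ for all $i$, and $t$ is least covered by (a). Suppose defender $i$ deviates. By (c) and (a), some target of $L_i(t)$ then has total coverage at most $h$. By (a) and (b), the other defenders alone give coverage $h$ to every target of $U_i(t)$. So the deviation is unprofitable. \hfill$\blacksquare$
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
It suffices to find a state with the same $R$ in which the total coverage of some $j\in R$ equals the level. Deleting $j$ from $R$ then preserves (a). It also preserves (b) and (c), because each $L_i(w_i)$ can only grow.

Let $e_k$ be the $k$-th unit vector. For $\theta\in[0,1]$ and $k\in R$, define
\begin{align*}
d_i(\theta)&=\max\{d\ge0 : \theta v^i+d\,e_{w_i}\in V^i\},\\
\varphi_k(\theta)&=\theta\, v^{total}(k)+\sum_{i:\,w_i=k}d_i(\theta)-\theta h .
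\end{align*}
The pairs $(\theta,d)$ allowed in the first line form a polytope in the plane containing $[0,1]\times\{0\}$. Its upper boundary $d_i$ is continuous on $[0,1]$, and hence so is each $\varphi_k$. Since $\varphi_k(0)\ge0$, there is a largest $\theta^*\in[0,1]$ such that $\varphi_j(\theta^*)\ge0$ for some $j\in R$. Fix such a $j$.
\begin{enumerate}
\item Suppose $\theta^*=1$. Then $0\le h-v^{total}(j)\le\sum_{i:\,w_i=j}d_i(1)$. Let the defenders with $w_i=j$ add coverage to $j$ in turn, each up to $d_i(1)$, stopping when the total reaches $h$. The new coverages are attainable by SSAS and satisfy (a) and (b). Property (c) persists because no coverage has decreased.

\item Suppose $\theta^*<1$. Every $\varphi_k$ is negative on $(\theta^*,1]$, so continuity gives $\varphi_k(\theta^*)\le0$ for all $k\in R$, with equality for $j$. Take the level $\theta^*h$ and the coverages $\widetilde v^i=\theta^*v^i+d_i(\theta^*)e_{w_i}\in V^i$. The new total is $\theta^*h$ outside $R$, and $\theta^*h+\varphi_k(\theta^*)$ at $k\in R$. So (a) holds, with equality at $j$, and (b) is preserved. If (c) failed, some $u\in V^i$ would strictly exceed $\widetilde v^i$ throughout $L_i(w_i)$. By (b), we would have $u\ge\widetilde v^i+\varepsilon e_{w_i}$ for some $\varepsilon>0$. By SSAS, this contradicts the maximality of $d_i(\theta^*)$. \hfill$\blacksquare$
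\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}
\begin{proof}
\textit{Existence.} Start with $R=[T]$, $v^i=M^i(\{w_i\})\,e_{w_i}$ and $h=\max_j v^{total}(j)$. This is a state, since $L_i(w_i)=\{w_i\}$. Apply Lemma~\ref{lem:step} for $T-1$ rounds, and then Lemma~\ref{lem:final}.

\textit{Computing a round.} Scale all schedules by a common factor to make them integral. If the level is ever $0$, then all coverages vanish, and we may delete all but one remaining target and stop. Otherwise we store $\tau=1/h$ and $a^i=\tau v^i$. For $\theta\in(0,1]$ and $d\ge 0$, substitute $\tau'=\tau/\theta$ and $\delta_i=\tau'd$. Then $\theta v^i+d\,e_{w_i}\in V^i$ holds exactly when some $y^i$ satisfies
\begin{equation}
a^i+\delta_i e_{w_i}\le\sum_z y^i_z s^i_z,\qquad \sum_z y^i_z=\tau',\qquad y^i\ge0,\quad \delta_i\ge0 .
\label{eq:lp}
\end{equation}
For each $j\in R$, minimize $\tau'$ subject to \eqref{eq:lp} for all $i$, together with
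\[
\tau'\ge\tau,\qquad \sum_i a^i(j)+\sum_{i:\,w_i=j}\delta_i\ge1 .
\]
This linear program finds the largest $\theta\in(0,1]$ with $\varphi_j(\theta)\ge0$, if there is one. If all these programs are infeasible, then $\theta^*=0$ and the new level is $0$. Otherwise the smallest optimum identifies $j$ and the new value $\tau/\theta^*$ of $\tau$. With $\tau'$ fixed at that value, $n$ further programs maximize each $\delta_i$ subject to \eqref{eq:lp}. If $\theta^*<1$, the new $a^i$ is $a^i+\delta_ie_{w_i}$. If $\theta^*=1$, only defenders with $w_i=j$ add their increments, stopping when $\sum_i a^i(j)=1$. A round therefore solves at most $T+n$ linear programs.

\textit{Size of the numbers.} Each constraint matrix consists of schedule entries, zeros and ones, up to sign. The stored numbers occur only on right-hand sides. Keep them over a common denominator $D$, and use basic optimal solutions. By Cramer's rule, such a solution can be written over the denominator $D\Delta$, where $\Delta$ is the absolute value of a subdeterminant of the matrix. Its numerators are integer combinations of $D$ and the stored numerators. Both $\Delta$ and the coefficients of these combinations have bit length polynomial in the original input length.

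So each solution that we retain adds at most a fixed polynomial number of bits to each stored number. We retain at most $n+1$ solutions in each of $T-1$ rounds, so all numbers have polynomial length. Since a rational linear program can be found infeasible, or solved to a basic optimum, in polynomial time \cite{schrijver}, the theorem follows. \hfill$\blacksquare$
\end{proof}

\end{document}
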